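# Differentially private instance-based noise mechanisms beyond exponential smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance-based noise mechanism scales its noise to the local sensitivities around the queried dataset, after dividing those at distance $d$ by a discount $W(d)$. In the privacy conditions of Canard, Olivier and Quertier, as in smooth sensitivity and its later refinements, $W$ is exponential.

We show that $(\epsilon,\delta)$-differential privacy allows a far larger discount. Beyond a distance of order $\ln(1/\delta)/\epsilon$, each doubling of $d$ can replace $W$ by $2^W$. The resulting mechanism answers any real-valued query, with no bound on its range or on its global sensitivity.

We also prove that this tower growth is optimal. For $\delta\le 10^{-4}\epsilon^2$, no larger discount is achievable by mechanisms of any form, up to absolute constant factors in $W$ and in $d$.

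## 1 Introduction

### 1.1 Context and related work

The standard way to release a statistic $f(x)$ under differential privacy adds noise proportional to the global sensitivity of $f$ [11]. This is wasteful when the local sensitivity $LS$ is small near $x$. Nissim, Raskhodnikova and Smith [16] therefore proposed mechanisms of the form $f(x)+Z/\lambda_x$, whose amplitude depends on the dataset.

Canard, Olivier and Quertier [6, Theorem 8] state that for standard Laplace noise $Z$, such a mechanism is $(\epsilon,\delta)$-differentially private if there are $\alpha_x\in[0,1]$ with

$$\lambda_x\,LS(x)\le\alpha_x\epsilon,\qquad \Big|1-\frac{\lambda_{x'}}{\lambda_x}\Big|\le\frac{(1-\alpha_x)\epsilon}{\ln(1/\delta)}\qquad\text{for all neighbors } x, x'. \tag{1}$$

Its mean error is $1/\lambda_x$. When $\alpha_x=\alpha$, chaining (1) along a path gives

$$\lambda_x\,LS(y)\le\alpha\epsilon\,W(\operatorname{dist}(x,y))\qquad\text{for all }x,y,$$

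with $W(d)=\big(1+(1-\alpha)\epsilon/\ln(1/\delta)\big)^d$. We call $W$ the *discount*. The faster it grows, the less a remote sensitive dataset affects the answer at $x$.

Later work improved the noise distribution and its analysis: see Bun and Steinke [5], Hladík and Tětek [13], and Yamamoto and Shibuya [17]. For example, the PolyPlace noise of [13] supports $W(d)=e^{\beta d}$ for every $\beta<\epsilon$. In all these works the discount remains exponential.

A second approach tests or releases a bound on the local sensitivity privately [10, 14]. It needs a proposed bound, or an analysis specific to the query. A third approach, for queries with finite range, goes through the interior point problem [2, 3, 4, 7, 15]. The closest result there is by Cohen, Lyu, Nelson, Sarlós and Stemmer [7]. They show that the version of this problem with "cumulative" privacy has complexity $\tilde\Theta(2^{\log^* N})$ on a domain of size $N$. The tower in our results has its origin in that doubling phenomenon.

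We ask for the largest discount that works for all queries, whatever their range. To our knowledge, no super-exponential discount was known to be achievable.

### 1.2 Details on our contributions

• Theorem 5 replaces (1) by a single condition whose discount is a tower of exponentials of height about $\log_2(\epsilon d/\ln(1/\delta))$. No relation between $\lambda_x$ and $\lambda_{x'}$ is required.

• We design a mechanism achieving this, the Capped Local Sensitivities mechanism (CLS). It can be combined with any admissible noise, and it inspects only a ball around $x$. Its new step is a private search for a range of distances on which the sensitivities grow moderately. This removes all dependence on the range of the query.

• Theorem 11 and Corollary 13 show that the discount is optimal at every distance, among all mechanisms. The new step is an induction in which the losses due to $\delta$ do not accumulate, so it runs to any depth at fixed $\delta$.

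### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 states the main theorem and describes CLS. Section 4 gives the lower bounds, and Section 5 compares CLS with earlier mechanisms. All proofs are in the Appendix (Section 7).

## 2 Preliminaries

We write $L=\ln(1/\delta)$, $\operatorname{tow}_0(u)=u$ and $\operatorname{tow}_{j+1}(u)=2^{\operatorname{tow}_j(u)}$.

### 2.1 Privacy model

The dataspace $\mathcal D$ is any connected graph, with neighboring relation $\sim$ and path distance $\operatorname{dist}$. A query is a function $f:\mathcal D\to\mathbb R$. Our lower bounds hold already for *tables*, meaning all finite multisets of rows from a finite universe, where neighbors differ by the addition or removal of one row.

### 2.2 Sensitivity of a query

**Definition 1 (Local sensitivities [16])** For $x\in\mathcal D$ and $d\in\mathbb N$, set

$$LS(x)=\sup_{x'\sim x}|f(x)-f(x')|,\qquad LS_d(x)=\sup_{\operatorname{dist}(x,y)\le d}LS(y).$$

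These values may be infinite. By the triangle inequality,

$$LS_d(x)\le LS_{d+1}(x')\qquad\text{whenever } x'=x\text{ or }x'\sim x. \tag{2}$$

**Definition 2 (Discount)** A discount is a nondecreasing function $W:\mathbb N\to[1,\infty)$ with $W(0)=1$. We set $S_W(x)=\sup_d LS_d(x)/W(d)$.

For $W(d)=e^{\beta d}$, this is the $\beta$-smooth sensitivity of [16].

### 2.3 Differential privacy and admissible noise

**Definition 3** Two random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\mathbb P(X\in E)\le e^\epsilon\,\mathbb P(X'\in E)+\delta$ for all measurable $E$, and likewise with $X,X'$ exchanged. A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* if $\mathcal A(x)$ and $\mathcal A(x')$ are $(\epsilon,\delta)$-close for all $x\sim x'$.

Besides invariance under post-processing, we use two standard facts [12].

*Composition.* Let $X,X'$ be $(\epsilon_1,\delta_1)$-close discrete variables. Suppose that $Y_u,Y'_u$, drawn with fresh randomness, are $(\epsilon_2,\delta_2)$-close for each value $u$ that $X$ or $X'$ can take. Then $(X,Y_X)$ and $(X',Y'_{X'})$ are $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-close.

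*Group privacy.* If $\operatorname{dist}(x,y)\le d$, iterating the privacy inequality gives $\mathbb P(\mathcal A(x)\in E)\le e^{\epsilon d}\big(\mathbb P(\mathcal A(y)\in E)+\delta/\epsilon\big)$.

**Definition 4 (Admissible noise, after [16])** A random variable $Z$ is *$(\beta,\epsilon,\delta)$-admissible* if $\mu+sZ$ and $\mu'+s'Z$ are $(\epsilon,\delta)$-close whenever $s,s'>0$, $|\mu-\mu'|\le\min(s,s')$ and $|\ln(s/s')|\le\beta$.

## 3 Design of an instance-based noise mechanism with a tower discount

### 3.1 A weaker condition for $(\epsilon,\delta)$-differential privacy

Fix $0<\delta\le e^{-4}$ and $0<\gamma\le1$. Set $K=4\lceil 1500L/\gamma\rceil$, and fix $\beta\ge 1/K$. Our discount is

$$W^*(d)=\begin{cases}e^{\beta d}&\text{if } d<2K,\\ \max\big(e^{\beta d},\ \operatorname{tow}_j(1/\delta)\big)&\text{if } 2^jK\le d<2^{j+1}K,\ j\ge1.\end{cases}$$

The *inspection radius* $R(x)$ is the least number $2^jK$, with $j\ge1$, such that

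$$LS_{2^jK}(x)\le \operatorname{tow}_{j+1}(1/\delta)\,LS_{2^{j-1}K}(x)<\infty.$$

If there is none, $R(x)=\infty$. Thus, for finite sensitivities, $R(x)=2K$ unless they grow by a factor of more than $2^{2^{1/\delta}}$ between distances $K$ and $2K$.

**Theorem 5** *Let $0<\epsilon\le1$, $0<\delta\le e^{-4}$ and $0<\alpha<1$, and take $\beta=\gamma=(1-\alpha)\epsilon/4$. For every query $f$ there is an $(\epsilon,\delta)$-differentially private mechanism $\mathcal A$ with the following property. If $x\in\mathcal D$ and $\lambda_x>0$ satisfy*

$$\lambda_x\,LS(y)\le\alpha\epsilon\,W^*(\operatorname{dist}(x,y))\qquad\text{for all } y \text{ with } \operatorname{dist}(x,y)\le R(x), \tag{3}$$

*then $\mathbb E|\mathcal A(x)-f(x)|\le1/\lambda_x$. In particular, for all $x$,*

$$\mathbb E|\mathcal A(x)-f(x)|\le \frac{S_{W^*}(x)}{\alpha\epsilon}.$$

*The mechanism uses only $f(x)$ and the values $LS_d(x)$ for $d\le R(x)$.*

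**Remark 6** • Conditions (1) with $\alpha_x=\alpha$ imply (3), because $(1-\alpha)\epsilon/L\le\beta$. So $\mathcal A$ has mean error no larger than any such Laplace mechanism, on every dataset and at the same $(\epsilon,\delta)$.

• If the $\alpha_x$ vary and $L>4$, take $\alpha=1-4/L$, so that $\beta=\epsilon/L$. Then (1) implies (3) for $\alpha\lambda_x$, and the same comparison holds up to a factor $1/(1-4/L)$.

• Unlike in [6], the amplitude of $\mathcal A$ is random and its noise is of Pareto type. Proposition 10 covers other noises, including Laplace noise.

### 3.2 CLS, the Capped Local Sensitivities mechanism

CLS first releases a *cap* $B\ge LS(x)$. It then calibrates the noise to the smooth sensitivity built from $\min(LS,B)$. The cap is computed with two subroutines.

The first is the sparse vector technique [12] with clipped noise.

**Proposition 7** *Let $0<\epsilon'\le1$ and $0<\delta'\le1/12$. There is a procedure $\mathsf{Select}_{\epsilon',\delta'}$ which scans a finite or infinite list of integers $g_1,g_2,\dots$ and returns the index at which it stops, or $\bot$ if it never stops. It satisfies the following.*

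1. *It never stops at an index $i$ with $g_i<1$.*
2. *It never passes an index $i$ with $g_i\ge\frac{25}{\epsilon'}\ln(i/\delta')$.*
3. *Its outputs on two lists that differ by at most $1$ in each entry are $(\epsilon',\delta')$-close.*

The second is a variant of the recursive interior point algorithms of [2, 3, 4, 7]. We give a proof because we need a version that never fails, with explicit dependence on $j$. Call two nondecreasing sequences $a,a'$ *interlaced* if $a_k\le a'_{k+1}$ and $a'_k\le a_{k+1}$ wherever these terms are defined. Put $T_0=2\lceil1/\delta\rceil$ and $T_{j+1}=2^{T_j}$. By induction, $T_j$ is even and $T_j\ge2\operatorname{tow}_j(1/\delta)$.

**Proposition 8** *For each $j\ge0$ there are an integer $r_j\le1170\cdot2^jL/\gamma$ and a procedure $\mathsf{Interior}_j$ as follows. Given a set of $T_j$ consecutive integers and a sequence $a_{-r_j}\le\dots\le a_{r_j}$ in that set, it always returns an integer in $[a_{-r_j},a_{r_j}]$. Its outputs on interlaced sequences in the same set are $(4\gamma/5,\delta/2)$-close.*

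We apply these tools to $\ell_d=\ell_d(x)=\lceil\log_2LS_d(x)\rceil\in\mathbb Z\cup\{\pm\infty\}$. For $j\ge0$, *window $j$* is the interval of distances $[2^{j-1}K,2^jK]$. It has half-width $w_j=2^{j-2}K$ and center $c_j=3w_j$.

For $o\in\{0,1\}$, the *$(j,o)$-cells* are the set $\{-\infty\}$ and the sets

$$oT_j/2+qT_j+\{0,\dots,T_j-1\},\qquad q\in\mathbb Z.$$

The value $+\infty$ lies in no cell. The score $g_{j,o}(x)$ counts the integers $k$ with $r_j<k\le w_j$ for which $\ell_{c_j-k}$ and $\ell_{c_j+k}$ lie in a common $(j,o)$-cell. Shifted partitions of this kind appear in [2, 10], and sparse vector searches over scales in [8].

The idea is as follows. If the search stops at window $j$, the middle of that window has a finite range, so we can release an interior point $P$ of it. If $j\ge1$, the search has also passed window $j-1$. This certifies that $\ell$ jumps by more than $T_{j-1}/2$ across that earlier window. We may therefore subtract this amount from $P$ and still have an upper bound on $\ell_0$. The subtraction produces the tower discount.

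> **Algorithm 1: CLS**
>
> **Input:** dataset $x$, query $f$, parameters $\beta,\gamma,\delta$, noise $Z$
>
> **Output:** private value for $f(x)$
>
> 1. Run $\mathsf{Select}_{\gamma/5,\delta/2}$ on $g_{0,0}(x),g_{0,1}(x),g_{1,0}(x),g_{1,1}(x),\dots$ and let $(j,o)$ be the selected pair. If the result is $\bot$, set $B=\bot$ and return $0$.
> 2. If $\ell_{c_j}=-\infty$, set $P=-\infty$. Otherwise let $P$ be the result of $\mathsf{Interior}_j$ on $(\ell_{c_j+k})_{|k|\le r_j}$, in the $(j,o)$-cell containing $\ell_{c_j}$.
> 3. Set $B=2^P$ if $j=0$, and $B=2^{P-1-T_{j-1}/2}$ if $j\ge1$.
> 4. Set $\sigma=\max\{e^{-\beta d}\min(LS_d(x),B):\ d\le2^{\max(j,1)}K\}$.
> 5. Return $f(x)+\sigma Z$, with $Z$ drawn independently.

The outcome $\bot$ stands for a search that does not end. By the next proposition, it can occur only when $R(x)=\infty$.

**Proposition 9** *Steps 1 to 3 are well defined, and $B$ is $(\gamma,\delta)$-differentially private. Whenever a pair $(j,o)$ is selected, $B$ is finite and*

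$$LS(x)\le B\le\begin{cases}2\,LS_K(x)&\text{if } j=0,\\ LS_{2^jK}(x)/\operatorname{tow}_j(1/\delta)&\text{if } j\ge1.\end{cases}$$

*If $R(x)<\infty$, a pair is always selected, and $2^jK\le R(x)$.*

**Proposition 10** *If $Z$ is $(\beta,\epsilon_2,\delta_2)$-admissible, then CLS is $(\gamma+\epsilon_2,\delta+\delta_2)$-differentially private. If $R(x)<\infty$, then with probability one*

$$\sigma\le\max_{d\le R(x)}\frac{LS_d(x)}{W^*(d)}.$$

The proofs use only (2) and the inequality $LS_0\ge LS$. So $LS_d$ may be replaced throughout by any computable upper bounds satisfying (2), such as nondecreasing ladder functions [18]. Propositions 9 and 10 also hold, with the same proofs, for queries with values in a normed space.

## 4 Optimality of the tower discount

In this section, $0<\epsilon\le1$, $0<\delta\le10^{-4}\epsilon^2$ and $\kappa=\lceil L/(2\epsilon)\rceil$. For fixed $\alpha$, the distances $\kappa$ and $K$ have the same order. Theorem 5 allows a discount of $\operatorname{tow}_j(1/\delta)$ at distance $2^jK$. The next result shows that a tower two levels higher at distance $2^j\kappa$ is impossible, even for a single $j$.

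**Theorem 11** *Let $C\ge1/\delta$, and let $W$ be a discount with $W(2^j\kappa)\ge\operatorname{tow}_{j+2}(C)$ for some $j\ge0$. Then there is a bounded integer-valued query $f$ on tables such that every $(\epsilon,\delta)$-differentially private mechanism $\mathcal A$ has a dataset $x$ with*

$$\mathbb P\big(|\mathcal A(x)-f(x)|>C\,S_W(x)\big)>2/3.$$

Call $W$ *achievable* if every query on tables has an $(\epsilon,\delta)$-differentially private mechanism with mean error at most $2S_W(x)/\epsilon$ at every $x$. At short distances, a standard two-point argument limits the achievable discounts.

**Proposition 12** *An achievable discount satisfies $W(d)\le300\,e^{\epsilon d}$ for all $d\le L/(4\epsilon)$. If it is achievable with $\delta=0$, this bound holds for all $d$.*

Together these results determine the best discount.

**Corollary 13** *The discount $W^*$ of Theorem 5 with $\alpha=1/2$ is achievable. There is an absolute integer constant $c$ such that every achievable discount satisfies $W(d)\le300\,W^*(cd)$ for all $d$.*

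## 5 Theoretical evaluations

***Smooth sensitivity mechanisms from [5, 6, 13, 16, 17]***

With any admissible noise, the amplitude $\sigma$ of CLS never exceeds the $\beta$-smooth sensitivity. The extra privacy cost is $(\gamma,\delta)$, where $\gamma$ may be as small as desired.

The gain is unbounded. Take $f(x)=\max(|x|-2^jK,0)$, where $|x|$ is the number of rows. At the empty table the smooth sensitivity is $e^{-\beta2^jK}$, while $\sigma\le1/\operatorname{tow}_j(1/\delta)$. No fixed choice of $\beta$ or of the noise distribution closes this gap as $j$ grows.

**Example 14** Let $f$ be the median of an odd number $n\ge4K+3$ of arbitrary reals, where neighbors differ in one value. Some datasets have arbitrarily large local sensitivity, and all datasets are within distance $n$ of each other. So smooth sensitivity is infinite, and (1) has no positive solution.

Suppose the $4K+3$ central values of $x$ are evenly spaced with an unknown gap $g$. Then $LS_d(x)=(d+1)g$ for $d\le2K$, and $R(x)=2K$. Since $(d+1)e^{-\beta d}\le1/\beta$, Theorem 5 gives mean error at most $g/(\alpha\beta\epsilon)$. Dedicated algorithms for unbounded medians exist [10]. Here the guarantee comes from the general theorem.

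***Purely private mechanisms from [1, 9, 18]***

The inverse sensitivity, piecewise Laplace and ladder mechanisms do not rescale a fixed noise, and we do not claim to beat them on every instance. They have $\delta=0$, however, so by Proposition 12 none of them achieves a super-exponential discount.

***Finite-range mechanisms from [15]***

For a query with $N$ possible values, Linder, Raskhodnikova, Smith and Steinke bound the error by the variation of $f$ under $\epsilon^{-1}\ln(1/\delta)\,2^{O(\log^*N)}$ deletions. Their mechanism has the advantage of looking only at subsets of $x$. Its radius grows with $N$, whereas neither $W^*$ nor $R(x)$ depends on the range of $f$.

## 6 Conclusion and future work

Under $(\epsilon,\delta)$-differential privacy, the best discount is exponential up to distances of order $\ln(1/\delta)/\epsilon$. After that it gains one level of exponentiation each time the distance doubles.

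The result is theoretical. Our constants are large, and computing $LS_d$ may be hard for a given query. The lower bound is a worst case over queries and uses very large tables. Finding the sharp constant in the distance scale, and a version of CLS with practical constants, remain open.

## References

[1] H. Asi and J. C. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS* (2020)

[2] A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. arXiv:1407.2674 (2014)

[3] M. Bun, C. Dwork, G. N. Rothblum and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC* (2018)

[4] M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS* (2015)

[5] M. Bun and T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. *NeurIPS* (2019)

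[6] S. Canard, B. Olivier and T. Quertier. Differentially private instance-based noise mechanisms in practice (2017)

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. *STOC* (2023)

[8] W. Dong and K. Yi. Universal private estimators. arXiv:2111.02598 (2021)

[9] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798 (2025)

[10] C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC* (2009)

[11] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC* (2006)

[12] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy* (2014)

[13] R. Hladík and J. Tětek. Smooth sensitivity revisited: towards optimality. *FORC* (2025)

[14] V. Karwa, S. Raskhodnikova, A. Smith and G. Yaroslavtsev. Private analysis of graph structure. *PVLDB* 4(11) (2011)

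[15] E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268 (2025)

[16] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC* (2007)

[17] A. Yamamoto and T. Shibuya. Smooth indistinguishable distributions for differentially private mechanisms. arXiv:2612.31386 (2026)

[18] J. Zhang, G. Cormode, C. M. Procopiuc, D. Srivastava and X. Xiao. Private release of graph statistics using ladder functions. *SIGMOD* (2015)

## 7 Appendix

### 7.1 Proofs for the two subroutines

**Proof of Proposition 7** Let $\rho$ be Laplace of scale $2/\epsilon'$ and let the $\nu_i$ be Laplace of scale $4/\epsilon'$, all independent. For queries $q_i$ of sensitivity $1$, the first index with $q_i+\nu_i-\rho\ge0$ is $(\epsilon',0)$-differentially private [12, Theorem 3.23]. For an infinite list, the outcome $\bot$ is covered by passing to the limit.

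Put $\mu_i=\frac{12}{\epsilon'}\ln(i/\delta')$ and $q_i=g_i-\mu_i-1$. Define $\mathsf{Select}$ by the same rule, with $\nu_i-\rho$ clipped to $[-\mu_i,\mu_i]$. Stopping at $i$ forces $g_i\ge1$. Passing $i$ forces $g_i<2\mu_i+1\le\frac{25}{\epsilon'}\ln(i/\delta')$. This proves items 1 and 2.

Clipping has an effect only if $|\rho|>\mu_1/3$ or some $|\nu_i|>2\mu_i/3$. This has probability at most $\delta'^2(1+\sum_i i^{-2})\le3\delta'^2$. Hence the outputs are $(\epsilon',3(1+e^{\epsilon'})\delta'^2)$-close, and the second parameter is at most $\delta'$. ■

**Proof of Proposition 8** Put

$$\epsilon_j=\frac\gamma5\Big(\frac34\Big)^j,\qquad\delta_j=\frac{\delta}{2^{j+2}},\qquad p_j=\Big\lfloor\frac{25}{\epsilon_j}\ln\frac{T_0}{\delta_j}\Big\rfloor,$$

and define $r_0=p_0$ and $r_j=2r_{j-1}+1+p_j$. Since $T_0\le3/\delta$ and $L\ge4$,

$$\frac{r_j}{2^j}\le\sum_{s\ge0}\frac{p_s+1}{2^s}\le\frac{130}\gamma\sum_{s\ge0}\Big(\frac23\Big)^s(2L+\ln12+s\ln2)\le\frac{130}{\gamma}(6L+12)\le\frac{1170L}\gamma .$$

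We construct $\mathsf{Interior}_j$ by induction, with privacy parameters $(\sum_{s\le j}\epsilon_s,\sum_{s\le j}\delta_s)$. These sums are at most $4\gamma/5$ and $\delta/2$. After a translation, the given set is $\{0,\dots,T_j-1\}$.

*Choosing among candidates.* The *depth* of an integer $y$ is the number of $k\in\{0,\dots,r_j\}$ with $a_{-k}\le y\le a_k$. If $k<r_j$ is counted for $a$, then $k+1$ is counted for any interlaced $a'$. So the two depths differ by at most $1$.

Suppose a list of at most $T_0$ candidates contains one of depth at least $p_j+1$. By Proposition 7, $\mathsf{Select}_{\epsilon_j,\delta_j}$ applied to the depths stops at a candidate of depth at least $1$. That candidate lies in $[a_{-r_j},a_{r_j}]$.

*Case $j=0$.* Take all $T_0$ integers as candidates. The candidate $a_0$ has depth $p_0+1$.

*Case $j\ge1$.* Let $h(u,v)$ be the least $h\ge1$ with $\lfloor u/2^h\rfloor=\lfloor v/2^h\rfloor$. It lies in $\{1,\dots,T_{j-1}\}$. Put $m=2r_{j-1}+1$ and $b_k=h(a_{-k},a_k)$ for $1\le k\le m$. The sequence $b$ is nondecreasing. If $a,a'$ are interlaced, so are $b,b'$, because $[a_{-k},a_k]\subset[a'_{-k-1},a'_{k+1}]$.

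Run $\mathsf{Interior}_{j-1}$ on $b$ to obtain $H\in[b_1,b_m]$. Let $J$ be the dyadic block of length $2^H$ that contains $a_0$. Choose as above among the endpoints of the two halves of $J$, which are at most four candidates.

We claim that some candidate lies in $[a_{-m},a_m]$, and hence has depth at least $p_j+1$. If $H=1$, then $a_0$ is a candidate. If $H\ge2$, then $b_m\ge H$ shows that $[a_{-m},a_m]$ is not contained in the half of $J$ holding $a_0$. It therefore contains an endpoint of that half.

For privacy, suppose $H$ is a possible output for one of two interlaced sequences, say $a$. Since $H\ge b_1$, the block $J$ contains $[a_{-1},a_1]$, which contains $a'_0$. So given $H$, both sequences produce the same candidates. Composition completes the induction. ■

### 7.2 Privacy and accuracy of CLS

**Proof of Proposition 9** *Privacy.* Let $x\sim x'$. By (2), for $1\le k\le w_j$,

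$$\ell_{c_j-k}(x)\le\ell_{c_j-k+1}(x')\le\ell_{c_j+k-1}(x')\le\ell_{c_j+k}(x). \tag{4}$$

If the two outer terms share a cell, so do the two inner terms. Hence $g_{j,o}(x')\ge g_{j,o}(x)-1$, and symmetrically. So step 1 is $(\gamma/5,\delta/2)$-differentially private.

Suppose $(j,o)$ can be selected on one of the two datasets, say $x$. Then $g_{j,o}(x)\ge1$, so the outer terms of (4) share a cell for some $k>r_j$. That cell contains both $(\ell_{c_j+k}(x))_{|k|\le r_j}$ and $(\ell_{c_j+k}(x'))_{|k|\le r_j}$. These sequences are interlaced by (2).

So step 2 is defined on both datasets and uses the same cell. Its outputs are $(4\gamma/5,\delta/2)$-close, and they are equal if the cell is $\{-\infty\}$. Composition and post-processing give the privacy of $B$.

*Windows that cannot be passed.* Call window $j$ *calm* if its end values $\ell_{2^{j-1}K}$ and $\ell_{2^jK}$ are both $-\infty$, or are integers differing by at most $T_j/2$. The boundaries of the $(j,0)$-cells and the $(j,1)$-cells alternate at spacing $T_j/2$. So the end values of a calm window share a $(j,o)$-cell for some $o$. For this $o$,

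$$g_{j,o}(x)=w_j-r_j\ge\frac{330\cdot2^jL}\gamma\ge\frac{125}\gamma\ln\frac{4(j+1)}\delta .$$

This score has index at most $2j+2$ in the list. By Proposition 7, the search never goes past a calm window.

If $R(x)=2^JK$, then window $J$ is calm, because $\log_2\operatorname{tow}_{J+1}(1/\delta)\le T_J/2$ and $T_J/2$ is an integer. This proves the last assertion.

*Bounds on $B$.* We have $\ell_{2^{j-1}K}\le P\le\ell_{2^jK}$ and $P<+\infty$. Also $LS_d(x)\le2^{\ell_d}\le2LS_d(x)$ for all $d$. This gives both bounds when $j=0$.

Let $j\ge1$. Window $j-1$ is not calm, and its end values are below $+\infty$. So either $\ell_{2^{j-2}K}=-\infty$, or both end values are integers and $\ell_{2^{j-1}K}-\ell_{2^{j-2}K}\ge T_{j-1}/2+1$. In both cases $\log_2B\ge\ell_{2^{j-2}K}\ge\ell_0$, so $B\ge LS(x)$.

The upper bound follows from $2^{P-1}\le LS_{2^jK}(x)$ and $2^{T_{j-1}/2}\ge\operatorname{tow}_j(1/\delta)$. ■

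**Proof of Proposition 10** Put $\sigma_B(x)=\sup_{d\ge0}e^{-\beta d}\min(LS_d(x),B)$. We first check that step 4 computes $\sigma_B(x)$.

If $j\ge1$, then $B\le LS_{2^jK}(x)$, so the terms with $d>2^jK$ do not exceed the term $d=2^jK$. If $j=0$, then $\beta K\ge1$ and $B\le2LS_K(x)$ show that each term with $d\ge2K$ is at most

$$e^{-\beta K}B/2\le e^{-\beta K}\min(LS_K(x),B).$$

In this case the supremum is attained at some $d<2K$.

*Privacy.* Let $x\sim x'$, and let $B\ne\bot$ be a possible cap for either dataset. Put $\Delta=|f(x)-f(x')|$. Both $LS(x)$ and $LS(x')$ are at least $\Delta$, so $B\ge\Delta$ by Proposition 9. Hence $\sigma_B(x)\ge\Delta$ and $\sigma_B(x')\ge\Delta$.

By (2), $\sigma_B(x)\le e^\beta\sigma_B(x')$, and symmetrically. If one of these amplitudes vanishes, both do, $\Delta=0$, and the outputs coincide. Otherwise the outputs are $(\epsilon_2,\delta_2)$-close by admissibility. For $B=\bot$ both outputs are $0$. Composition proves the claim.

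*Accuracy.* If $j=0$, the bound holds because $W^*(d)=e^{\beta d}$ for $d<2K$. Let $j\ge1$ and $D=2^jK\le R(x)$.

If $W^*(D)=\operatorname{tow}_j(1/\delta)$, then $\sigma\le B\le LS_D(x)/W^*(D)$. Otherwise $\operatorname{tow}_j(1/\delta)<e^{\beta2^jK}$. Since $\operatorname{tow}_{i+1}(1/\delta)\ge\operatorname{tow}_i(1/\delta)^2$, it follows that $\operatorname{tow}_i(1/\delta)<e^{\beta2^iK}$ for all $i\le j$. Then $W^*(d)=e^{\beta d}$ for all $d\le D$, and the bound follows from step 4. ■

**Proof of Theorem 5** Put $a=(\epsilon-\beta)/\beta$ and $\theta=\beta(\epsilon-2\beta)/\epsilon$. Let $Z$ have density $\frac{a\theta}2(1+\theta|z|)^{-a-1}$, which is the shape of the tails of PolyPlace [13].

Take $\mu,\mu',s,s'$ as in Definition 4. Since $|y-\mu'|\le|y-\mu|+s'$, the ratio of the densities of $\mu+sZ$ and $\mu'+s'Z$ at $y$ is

$$\Big(\frac s{s'}\Big)^a\Big(\frac{s'+\theta|y-\mu'|}{s+\theta|y-\mu|}\Big)^{a+1}\le\Big(\frac s{s'}\Big)^a\max\Big(1,\frac{(1+\theta)s'}s\Big)^{a+1}\le\max\big(e^{a\beta},e^{\beta+(a+1)\theta}\big)=e^{\epsilon-\beta}.$$

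So $Z$ is $(\beta,\epsilon-\beta,0)$-admissible. As $\gamma=\beta$, CLS is $(\epsilon,\delta)$-differentially private by Proposition 10. Moreover,

$$\mathbb E|Z|=\frac1{\theta(a-1)}=\frac\epsilon{(\epsilon-2\beta)^2}\le\frac1{\epsilon-4\beta}=\frac1{\alpha\epsilon}.$$

Assume (3). We claim that $R(x)<\infty$. If not, (3) applies to all $y$, so $S_{W^*}(x)<\infty$. The values $LS_d(x)$ are not all zero, since that would give $R(x)=2K$. For large $j$, then, $LS_{2^{j-1}K}(x)$ is finite and bounded away from zero, while $LS_{2^jK}(x)\le S_{W^*}(x)\operatorname{tow}_j(1/\delta)$. The inequality defining $R(x)$ thus holds for large $j$, a contradiction.

Proposition 10 and (3) now give $\sigma\le\alpha\epsilon/\lambda_x$. Since $Z$ is independent of $\sigma$, the mean error is at most $1/\lambda_x$. By Proposition 9, the algorithm reads $LS_d(x)$ only for $d\le R(x)$. ■

### 7.3 A proof of the lower bound

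We build hard queries on finite graphs and then transfer them to tables. The encoding by random digits comes from [4], and the doubling of the radius in each round is the phenomenon found in [7].

In the argument of [4], each round adds about $\delta$ to the failure probability, which would stop the induction after about $1/\delta$ rounds. We avoid this by marking the failures with a flag, and charging all flags together against a single $\delta$.

A *flagged mechanism* on a finite graph $G$ assigns to each vertex $v$ a real random variable $Y_v$ and an event $F_v$. It is *$\eta$-private* if

$$\mathbb P(Y_v\in E\text{ or }F_v)\le e^\epsilon\,\mathbb P(Y_{v'}\in E)+\eta\qquad\text{for all } v\sim v'\text{ and all measurable }E.$$

For $h:G\to\mathbb Z$, let $h_r^-(v)$ and $h_r^+(v)$ be the minimum and maximum of $h$ on the ball of radius $r$ around $v$. The mechanism *$r$-locates* $h$ if, for all $v$,

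$$\mathbb P\big(h_r^-(v)\le Y_v\le h_r^+(v)\text{ or }F_v\big)\ge1/3.$$

It *$r$-approximates* $h$ if, for all $v$,

$$\mathbb P\big(|Y_v-h(v)|\le C\max(1,h_r^+(v)-h_r^-(v))\text{ or }F_v\big)\ge1/3.$$

A mechanism that $r$-locates $h$ also $r$-approximates it.

**Lemma 15** *Let $h:G\to\{1,\dots,N\}$ with $N\ge C$, and let $r\ge1$. There are a finite graph $G'$ and a function $h':G'\to\{1,\dots,(4N^2)^{N^2+1}\}$ with the following property. If an $\eta$-private flagged mechanism $2r$-approximates $h'$, then an $(\eta+4/N)$-private flagged mechanism $r$-locates $h$.*

**Proof** *Construction.* A *word* is an element $z\in\{0,\dots,N-1\}^{N^2}$. Position $i\in\{1,\dots,N^2\}$ has *level* $\lceil i/N\rceil$. Put $Q=4N^2$ and $\langle z\rangle=1+\sum_iz_iQ^i\le Q^{N^2+1}$. If $i$ is the highest position at which two words $z,\tilde z$ differ, then

$$Q^i/2<|\langle z\rangle-\langle\tilde z\rangle|\le NQ^i. \tag{5}$$

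For real $y$, let $\hat z(y)$ be a word whose value is nearest to $y$, with a fixed rule for ties. Let $\iota(y,z)$ be the highest position at which $\hat z(y)$ and $z$ differ, or $0$ if they are equal.

Put $U=h_r^-$. The vertices of $G'$ are the pairs $(v,z)$, and $h'(v,z)=\langle z\rangle$. Join $(v,z)$ to $(v',z')$ if $v\sim v'$ and the two words agree at all positions of level greater than $\max(U(v),U(v'))$.

Given a flagged mechanism on $G'$, define one on $G$ as follows. At $v$, draw $z$ uniformly and run the given mechanism at $(v,z)$, obtaining a value $y$ and a flag $F'$. Set

$$Y_v=\lceil\iota(y,z)/N\rceil,\qquad F_v=F'\cup\{Y_v<U(v)\}.$$

*Accuracy.* Let $H=h_r^+(v)$. If $v''$ is within distance $2r$ of $v$, the balls of radius $r$ around $v$ and $v''$ meet, so $U(v'')\le H$. Hence every word in the ball of radius $2r$ around $(v,z)$ agrees with $z$ above position $NH$. By (5), $h'$ varies by at most $NQ^{NH}$ on that ball.

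So with probability at least $1/3$, either $F'$ occurs or $|y-\langle z\rangle|\le CNQ^{NH}$. In the second case

$$|\langle\hat z(y)\rangle-\langle z\rangle|\le2CNQ^{NH}\le Q^{NH+1}/2,$$

and (5) gives $Y_v\le H$. In both cases, $F_v$ occurs or $U(v)\le Y_v\le H$. Thus the new mechanism $r$-locates $h$.

*Privacy.* Fix $v\sim v'$ and a set $E$. Let $z,y,F'$ be as above. Independently draw $u$ uniformly among the $N$ positions of level $U(v)$, and obtain $z'$ from $z$ by resampling digit $u$. Then $z'$ is uniform and $(v,z)\sim(v',z')$. Let $y'$ be the value output at $(v',z')$, with fresh randomness. Define

$$E_{z,u}=\big\{t\in\mathbb R:\ \iota(t,z)\ne u\ \text{ and }\ \lceil\iota(t,z)/N\rceil\in E\cup[0,U(v))\big\}.$$

Since $u$ is independent of $(y,z)$, we have $\mathbb P(\iota(y,z)=u)\le1/N$. Applying $\eta$-privacy conditionally on $(z,z',u)$ gives

$$\mathbb P(Y_v\in E\text{ or }F_v)\le\mathbb P(y\in E_{z,u}\text{ or }F')+\frac1N\le e^\epsilon\,\mathbb P(y'\in E_{z,u})+\eta+\frac1N .$$

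Given $(u,z',y')$, the digit $z_u$ is uniform. So, except with probability $1/N$, the word $\hat z(y')$ differs from $z$ at position $u$, and then $\iota(y',z)\ge u$.

If moreover $y'\in E_{z,u}$, then $\iota(y',z)>u$. The words $z$ and $z'$ agree above $u$, so $\iota(y',z')=\iota(y',z)$. The level of this position is at least $U(v)$, so it must belong to $E$. Since $\lceil\iota(y',z')/N\rceil$ is distributed as $Y_{v'}$,

$$\mathbb P(y'\in E_{z,u})\le\mathbb P(Y_{v'}\in E)+1/N.$$

The total additive loss is $(1+e^\epsilon)/N\le4/N$. ■

**Proof of Theorem 11** *Step 1: a base graph.* Put $N_0=\lceil8C\rceil$. Let $G_0$ be a star with center $v_0$ and $N_0$ branches, each a path of $\kappa+1$ further vertices. Let $h_0=i$ on branch $i$, and $h_0(v_0)=1$. The ball of radius $\kappa$ around the leaf $v_i$ is exactly branch $i$.

For any $3\delta$-private flagged mechanism, some $i$ has $\mathbb P(Y_{v_0}=i)\le1/N_0$. Iterating the privacy inequality along branch $i$ gives

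$$\mathbb P(Y_{v_i}=i\text{ or }F_{v_i})\le e^{\epsilon(\kappa+1)}\Big(\frac1{N_0}+\frac{3\delta}\epsilon\Big)\le\frac{e^2}{\sqrt\delta}\cdot\frac{4\delta}\epsilon\le\frac{4e^2}{100}<\frac13 .$$

So no $3\delta$-private flagged mechanism $\kappa$-locates $h_0$.

*Step 2: iteration.* For $s=0,\dots,j$, apply Lemma 15 to $(G_s,h_s)$ with $r=2^s\kappa$. This gives $(G_{s+1},h_{s+1})$, with values at most $N_{s+1}=(4N_s^2)^{N_s^2+1}$. The privacy losses sum to at most $\sum_s4/N_s\le8/N_0\le\delta$.

Write $G=G_{j+1}$, $h=h_{j+1}$, $N=N_{j+1}$ and $D=2^j\kappa$. By Lemma 15 and Step 1,

$$\text{no } 2\delta\text{-private flagged mechanism } 2D\text{-approximates } h. \tag{6}$$

Since $N_s\ge C\ge10^4$, we have $3(N_s^2+1)\log_2(4N_s^2)\le N_s^3$, that is, $N_{s+1}^3\le2^{N_s^3}$. Also $N_0^3\le2^C$. Therefore $N\le\operatorname{tow}_{j+2}(C)\le W(D)$.

*Step 3: a query on tables.* Let $V$ be the vertex set of $G$. Use the truncated Fréchet embedding

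$$\phi(v)=\big(\min(\operatorname{dist}_G(v,u),2D+1)\big)_{u\in V}\in\mathbb Z^V,$$

which satisfies $\|\phi(v)-\phi(u)\|_\infty=\min(\operatorname{dist}_G(v,u),2D+1)$.

Take $\mathcal X=\{-1,0,1\}^V$ as the universe of rows. For a table $x$, let $\Sigma(x)$ be the sum of its rows. Let $\pi(x)$ be a vertex $u$ minimizing $\|\Sigma(x)-\phi(u)\|_\infty$, and put $f(x)=h(\pi(x))$.

Suppose $\Sigma(x)=\phi(v)$, so that $f(x)=h(v)$. If $\operatorname{dist}(x,y)\le D$, then $\|\Sigma(y)-\phi(v)\|_\infty\le D$. Hence $\|\phi(\pi(y))-\phi(v)\|_\infty\le2D$, and $\pi(y)$ is within distance $2D$ of $v$.

Thus $LS_d(x)\le h_{2D}^+(v)-h_{2D}^-(v)$ for $d<D$. For $d\ge D$ we have $LS_d(x)\le N\le W(d)$. Therefore

$$S_W(x)\le\max\big(1,\ h_{2D}^+(v)-h_{2D}^-(v)\big)\qquad\text{whenever }\Sigma(x)=\phi(v). \tag{7}$$

*Step 4: from tables back to $G$.* Identify tables with vectors in $\mathbb N^{\mathcal X}$, and extend $\Sigma$ linearly to $\mathbb Z^{\mathcal X}$. Its kernel $\Lambda$ is a lattice, and it contains the all-ones vector $\mathbf 1$ because $\mathcal X=-\mathcal X$. For each $v$, fix a table $x_v$ with $\Sigma(x_v)=\phi(v)$.

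Let $\xi$ be uniform on the points of $\Lambda$ whose coordinates in a fixed basis lie in $[-M,M]$. Put $X_v=x_v+\xi+M'\mathbf 1$, where the integer $M'$ is large enough that all entries are nonnegative for all $v$ and $\xi$. Then $X_v$ is a random table with $\Sigma(X_v)=\phi(v)$.

If $v\sim v'$, then $t=\phi(v')-\phi(v)$ is a row. Writing $e_t$ for the table with the single row $t$, we have $x_v+e_t-x_{v'}\in\Lambda$. So the total variation distance between $X_v+e_t$ and $X_{v'}$ tends to $0$ as $M\to\infty$. Since $G$ is finite, we can fix $M$ so that this distance is at most $\delta/3$ for all edges. For any $(\epsilon,\delta)$-differentially private $\mathcal A$,

$$\mathbb P(\mathcal A(X_v)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(X_v+e_t)\in E)+\delta\le e^\epsilon\,\mathbb P(\mathcal A(X_{v'})\in E)+2\delta.$$

Hence $Y_v=\mathcal A(X_v)$, with empty flags, is $2\delta$-private. If $\mathbb P(|\mathcal A(x)-f(x)|\le CS_W(x))\ge1/3$ held for all $x$, then by (7) this mechanism would $2D$-approximate $h$. This contradicts (6). ■

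### 7.4 Short distances and the characterization

**Proof of Proposition 12** Let $f(x)=\max(|x|-d,0)$. Then $S_W\le1$ everywhere, and $S_W(\emptyset)=1/W(d)$. Let $\mathcal A$ have mean error at most $2S_W/\epsilon$. Put $m=\lceil4/\epsilon\rceil$, so that $4\le\epsilon m\le5$.

Post-process $\mathcal A(x)$ into a coin that shows heads with probability $\min(|\mathcal A(x)|/m,1)$. On a table with $d+m$ rows, heads has probability at least $1/2$. On the empty table it has probability at most $1/(2W(d))$. By group privacy,

$$\frac12\le e^{\epsilon d+5}\Big(\frac1{2W(d)}+\frac\delta\epsilon\Big).$$

If $d\le L/(4\epsilon)$, then $e^{\epsilon d+5}\delta/\epsilon\le e^5\delta^{1/4}\cdot\sqrt\delta/\epsilon\le e^5/1000<1/4$. If $\delta=0$, this term vanishes for every $d$. In both cases $W(d)\le2e^{\epsilon d+5}\le300\,e^{\epsilon d}$. ■

**Proof of Corollary 13** The first claim is Theorem 5 with $\alpha=1/2$, for which $\beta=\epsilon/8$. Let $W$ be achievable. For $d\le L/(4\epsilon)$, Proposition 12 gives $W(d)\le300\,W^*(8d)$.

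For larger $d$, let $j\ge0$ be least with $d\le2^j\kappa$. Since $\kappa\le L/\epsilon<4d$, we have $2^j\kappa\le4d$. The conclusion of Theorem 11 with $C=1/\delta$ forces a mean error greater than $2S_W(x)/\epsilon$ at some $x$. So its hypothesis must fail, and

$$W(d)\le W(2^j\kappa)<\operatorname{tow}_{j+2}(1/\delta)\le W^*(2^{j+2}K).$$

Finally $2^{j+2}K\le16(K/\kappa)\,d$, and $K/\kappa$ is bounded by an absolute constant. ■
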